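# Fault-Tolerant Multi-Agent Optimization without Convexity: A Characterization by Exact Coresets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Byzantine optimization problem of Su and Vaidya, the non-faulty agents must agree on a global minimizer of some convex combination of their own cost functions. Su and Vaidya solved it for convex functions of one variable. This paper determines for which classes of costs it can be solved at all. A class may be any set of continuous functions with compact sublevel sets, on a closed subset of $\mathbb R^d$, that is closed under positive linear combinations. We consider deterministic algorithms in synchronous complete networks, with no limit on computation or message size.

The answer is given by the *coreset number* of the class. This is the least $k$ such that every convex combination of costs can be replaced by a convex combination of at most $k$ of its terms without losing a minimizer. If $k$ is finite, then $n>\max\{3,k\}f$ agents tolerate $f$ faults, and all but $(k-1)f$ of the non-faulty agents receive a weight within a factor $k$ of uniform. If $k$ is infinite, then no number of agents tolerates even one fault.

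For general adversary structures, $k$ is the exact boundary: for $q\ge3$, the problem is solvable in every system in which no $q$ fault sets cover the agents if and only if $k\le q$. For discrete domains and for piecewise linear costs on polyhedra, the bounds $kf$ and $(k-1)f$ are optimal as well. As applications, principal component analysis in dimension $d\ge2$ is solvable when $n>d(d+1)f/2$, whereas fitting one ReLU unit and 2-means clustering on a line cannot tolerate a single fault.

**Keywords:** Distributed optimization; Byzantine faults; non-convex optimization; coresets; adversary structures

## 1. INTRODUCTION

Consider $n$ agents, where agent $i$ holds a cost function $h_i$ on a common domain $\mathcal X$. Some agents may be Byzantine faulty, and $\mathcal N$ denotes the set of the others. Since $\mathcal N$ is unknown, the average of the non-faulty costs cannot be minimized in general. Su and Vaidya [19, 20] therefore asked the non-faulty agents to agree on a point $x_o$ such that

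$$x_o\in\operatorname*{argmin}_{x\in\mathcal X}\sum_{i\in\mathcal N}\alpha_ih_i(x)\quad\text{for some }\alpha_i\ge0\text{ with }\sum_{i\in\mathcal N}\alpha_i=1.\tag{1}$$

This goal assumes no similarity between the costs. The faulty agents may influence the weights, but their own costs do not appear. The quality of the weights is measured as follows.

**Definition 1** ([20]). A probability vector $\alpha$ supported on $\mathcal N$ is *$(\beta,\gamma)$-admissible* if it has $\gamma$ or more entries of size at least $\beta$.

For smooth convex costs on $\mathbb R$ and up to $f<n/3$ faults, the algorithm of [20] achieves $\gamma=|\mathcal N|-f$, which is optimal, with $\beta=1/(2\gamma)$. Its analysis depends on the convexity of the set of acceptable outputs, which already fails for convex costs in the plane.

Many problems in learning are not convex to begin with. There the minimizers can jump as the weights vary, and it is unclear whether any number of non-faulty agents can overcome one faulty agent. We ask which property of an optimization problem makes (1) achievable. The property turns out to make no reference to agents or faults.

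Write $\Delta_m$ for the set of probability vectors in $\mathbb R^m$, $h_a=\sum_ia_ih_i$, and $\mathrm{Opt}(h)$ for the set of global minimizers of $h$. For $a\in\Delta_m$ we call $h_a$ a *mixture*.

**Definition 2.** The *coreset number* $k(\mathcal H)$ of a class $\mathcal H$ of costs is the least $k$ with the following property. For all $m$, all $h_1,\dots,h_m\in\mathcal H$ and all $a\in\Delta_m$, some $a'\in\Delta_m$ with at most $k$ nonzero entries satisfies
$$\mathrm{Opt}(h_a)\subseteq\mathrm{Opt}(h_{a'}).$$
If there is no such $k$, then $k(\mathcal H)=\infty$.

Our contributions, in the deterministic synchronous model of Section 2, are the following.

- For every class with finite coreset number $k$, problem (1) is solvable when $n>\max\{3,k\}f$, with $\gamma=|\mathcal N|-(k-1)f$ and $\beta=1/(k\gamma)$ (Theorem 1).
- For every class with infinite coreset number, one fault makes (1) unsolvable for every $n\ge2$ (Theorem 2). Thus a class tolerates either a constant fraction of faults or none.
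- For every class and every $q\ge3$, problem (1) is solvable in all systems where no $q$ fault sets cover the agents exactly when $k\le q$ (Theorem 3).
- For discrete domains and for piecewise linear costs on polyhedra, the condition $n>kf$ and the value of $\gamma$ are optimal (Theorem 4).

These results concern solvability. Our algorithm broadcasts entire cost functions, and we make no claim about its running time.

**Organization.** Section 2 gives the model, and Section 3 reviews related work. Section 4 states the algorithm and the theorems, which are proved in Sections 5 and 6. Section 7 computes coreset numbers, and Section 8 lists open problems.

## 2. SYSTEM MODEL, ASSUMPTIONS AND NOTATIONS

**Agents and faults.** The agents $\mathcal V=\{1,\dots,n\}$ run a deterministic algorithm in a synchronous complete network. An *adversary structure* [4] is a nonempty family $\mathcal A$ of proper subsets of $\mathcal V$, closed under taking subsets. In each execution the set $\mathcal F$ of faulty agents belongs to $\mathcal A$, and $\mathcal N=\mathcal V\setminus\mathcal F$.

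The structure satisfies $Q^q$ if no $q$ of its members, not necessarily distinct, cover $\mathcal V$. The *threshold* structure consists of all sets of size at most $f$. It satisfies $Q^q$ exactly when $n>qf$. Deterministic Byzantine broadcast is possible under every $Q^3$ structure [1].

**Costs.** The domain $\mathcal X\subseteq\mathbb R^d$ is nonempty and closed. A *class* $\mathcal H$ is a nonempty set of continuous functions $\mathcal X\to\mathbb R$ with compact sublevel sets, closed under addition and under multiplication by positive scalars. The class is common knowledge, and agent $i$ receives $h_i\in\mathcal H$.

A class is *polyhedral* in either of two cases:

- Every bounded subset of $\mathcal X$ is finite.
- $\mathcal X$ is a polyhedron, and every cost is piecewise linear with finitely many polyhedral pieces.

**Requirements.** In a given execution, let $Y(\beta,\gamma)$ be the union of the sets $\mathrm{Opt}(h_\alpha)$ over all $(\beta,\gamma)$-admissible $\alpha$. Let $x_i[t]$ be the estimate of agent $i$ after round $t$. Following [20], an algorithm *achieves* $(\beta,\gamma)$ if, for all $i,j\in\mathcal N$,
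$$x_i[t]-x_j[t]\to0\qquad\text{and}\qquad\mathrm{Dist}\big(x_i[t],Y(\beta,\gamma)\big)\to0 .$$
It *solves* (1) if it achieves $(1/n,1)$ in every execution. Our impossibility results apply to this asymptotic requirement. Our algorithm terminates with an exact answer.

**Notation.** Fix costs $h=(h_1,\dots,h_m)$ and a point $x_0\in\mathcal X$. If $a\ge0$ is nonzero, every minimizer $x$ of $h_a$ satisfies $h_i(x)\le h_i(x_0)$ for some $i$. Hence all these minimizers lie in $\mathcal X_0$, the intersection of $\mathcal X$ with a large closed cube. It follows by continuity that $Y(\beta,\gamma)$ is compact. Define
$$P=\operatorname{conv}h(\mathcal X_0)\subseteq\mathbb R^m,\qquad K(z)=\{a\in\mathbb R^m:\langle a,z\rangle\le\langle a,y\rangle\text{ for all }y\in P\}\quad(z\in P).$$
The set $P$ is compact, each $K(z)$ is a convex cone, and the relation $a\in K(z)$ is closed.

Suppose that $z$ is a convex combination of points $h(x_l)$, $x_l\in\mathcal X_0$, with positive coefficients. For nonzero $a\ge0$ we then have
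$$a\in K(z)\iff x_l\in\mathrm{Opt}(h_a)\text{ for every }l.\tag{2}$$

## 3. RELATED WORK

Problem (1) and its scalar convex theory are due to Su and Vaidya [19, 20]. Work on vector arguments has mostly changed the goal. Kuwaranancharoen, Xin and Sundaram [9] obtain convergence to a bounded region containing the optimum. Gupta and Vaidya [3] and Liu, Gupta and Vaidya [10] minimize the non-faulty average, exactly or approximately, when the inputs are redundant. Singh and Vaswani [17] treat principal component analysis under statistical assumptions. Here the inputs are arbitrary members of the class.

Agreement inside the convex hull of the non-faulty inputs in $\mathbb R^d$ requires $n>(d+1)f$ [11]. Nowak and Rybicki [14] relate the corresponding problem in abstract convexity spaces to the Helly number. Applying such agreement to the costs themselves solves (1) when $\mathcal H$ spans a finite-dimensional space. This gives no lower bound for (1), and it does not apply to infinite-dimensional classes.

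The closest mathematical precedents come from voting theory. Greenberg [2] proved that, for continuous convex preferences on a compact convex subset of $\mathbb R^d$ and $n>(d+1)f$, some alternative is not defeated by any $n-f$ voters. Schofield [16] and Strnad [18] extended this to general families of coalitions. Nakamura [13] treated unrestricted preferences on a finite set. Each of these theorems concerns one particular class of preferences.

Our Lemma 3 is related to Greenberg's theorem and to Karasev's topological central point theorem [7, 8]. From that line of work we take the use of a fixed point and of covers of bounded multiplicity. Exact coresets and their construction by Carathéodory's theorem are also well known [6]. To our knowledge, the connection between coresets and problem (1), and the converses for arbitrary classes, are new.

## 4. CORESETS AND BYZANTINE OPTIMIZATION

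Let $k\ge k(\mathcal H)$ be an integer, and let $\mathcal A$ satisfy $Q^3$ and $Q^k$. For $F\in\mathcal A$ define
$$\gamma_F=\min_{F_2,\dots,F_k\in\mathcal A}\big|\mathcal V\setminus(F\cup F_2\cup\dots\cup F_k)\big|\ \ge1,$$
$$W_F=\{\alpha\in\Delta_n:\ \alpha_i=0\text{ for }i\in F,\ \ \alpha_i\le1/\gamma_F\text{ for all }i\}.$$
The algorithm below begins by broadcasting the costs, as Algorithm 1 of [19] does.

---

**Algorithm CO** (common optimum) for agent $j$

*Step 1:* Send $h_j$ to all agents by Byzantine broadcast.

*Step 2:* Let $h_1,\dots,h_n$ be the functions delivered. Replace any that is missing or outside $\mathcal H$ by a fixed member of $\mathcal H$.

*Step 3:* Output the lexicographically smallest point of the compact set
$$S=\bigcap_{F\in\mathcal A}\ \bigcup_{\alpha\in W_F}\mathrm{Opt}(h_\alpha).$$

---

**Theorem 1.** *Let $k(\mathcal H)\le k<\infty$, and let $\mathcal A$ satisfy $Q^3$ and $Q^k$. Then $S\ne\emptyset$. With $\gamma=\gamma_{\mathcal F}$, the common output of Algorithm CO minimizes $h_\alpha$ for a $\big(\frac1{k\gamma},\gamma\big)$-admissible $\alpha$. Moreover, no entry of $\alpha$ exceeds $1/\gamma$, and all but at most $k$ entries equal $0$ or $1/\gamma$.*

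*For the threshold structure, the hypothesis is $n>\max\{3,k\}f$, and $\gamma=|\mathcal N|-(k-1)f$.*

**Theorem 2.** *For every $n\ge2$ there is an integer $r(n)$ such that, for every class with $k(\mathcal H)>r(n)$, no algorithm for $n$ agents solves (1) under the threshold structure with $f=1$.*

**Theorem 3.** *Let $\mathcal H$ be any class, and let $q\ge3$. Problem (1) is solvable for every $n$ and every adversary structure satisfying $Q^q$ if and only if $k(\mathcal H)\le q$.*

**Theorem 4.** *Let $\mathcal H$ be polyhedral, let $k=k(\mathcal H)$, and consider the threshold structure with $f\ge1$ and $n>3f$.*

1. *Problem (1) is solvable if and only if $n>kf$.*
2. *Let $\beta>0$ and $0\le\phi\le f$. No algorithm that solves (1) achieves $(\beta,\gamma)$ with $\gamma>|\mathcal N|-(k-1)f$ in all executions with $\phi$ faulty agents.*

### Interpretation of the theorems

*Solvability:* By Theorems 1 and 2, the following are equivalent for every class.

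- Some number of agents tolerates one fault.
- Some constant fraction of faults is tolerated for every $n$.
- The coreset number is finite.

In the impossibility proofs the faulty agents follow the algorithm faithfully. Signatures or a trusted server would therefore not help.

*Weights:* The function minimized in Theorem 1 is the plain average of $\gamma$ non-faulty costs, except that at most $k$ of its weights are fractional. Convex costs on $\mathbb R$ have $k=2$, which gives the pair $\big(\frac1{2(|\mathcal N|-f)},|\mathcal N|-f\big)$ of [20].

The proofs do not need the set of acceptable outputs to be convex. They use the set of *weights* for which a given output is optimal, which is always convex. The following lemma describes the coreset number through these sets. It is proved in Appendix A.

**Lemma 1.** *For $r\ge1$ the following are equivalent.*

*(i) $k(\mathcal H)>r$.*

*(ii) There are costs $h_1,\dots,h_m\in\mathcal H$, a point $z\in P$, and an $r$-dimensional simplex $T$ of nonzero nonnegative vectors, such that $K(z)\cap T$ has an extreme point in the relative interior of $T$.*

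*(iii) There are such costs, $z$ and $T$ for which $K(z)\cap T$ is a single point in the relative interior of $T$.*

## 5. CORRECTNESS OF THEOREM 1

In this section $k(\mathcal H)\le k$, and $P\subseteq\mathbb R^n$ is formed from the costs of Step 2.

### 5.1 The Dimension of the Set of Optima

We use Szpilrajn's theorem [5, Chapters V and VII]. If a compact set $E\subseteq\mathbb R^n$ has $k$-dimensional Hausdorff measure zero, then it has covering dimension at most $k-1$. That is, every open cover of $E$ has a finite open refinement in which each point lies in at most $k$ sets.

**Lemma 2.** *Let $E\subseteq P$ be compact, and suppose that $K(z)$ contains a strictly positive vector for every $z\in E$. Then $E$ has covering dimension at most $k-1$.*

*Proof.* The claim is immediate if $n<k$, so let $n\ge k$. Take $z\in E$ and a strictly positive $a\in K(z)$.

Suppose that $\dim K(z)\le n-k$. Then some $k$-dimensional affine subspace meets $K(z)$ only in $a$. A small simplex around $a$ in this subspace satisfies Lemma 1(iii) with $r=k$, which is impossible. Hence $\dim K(z)\ge n-k+1$.

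Let $\pi:\mathbb R^n\to P$ be the nearest-point map. It is 1-Lipschitz, and it sends the whole convex set $z-K(z)$ to $z$. The projection of this set onto some $n-k+1$ coordinates has nonempty interior, and so contains a rational point.

Consequently $E$ is covered by the sets $\pi(\Lambda)$, where $\Lambda$ ranges over the flats obtained by fixing $n-k+1$ coordinates at rational values. There are countably many such flats, each of dimension $k-1$. Thus $E$ has $k$-dimensional Hausdorff measure zero. ∎

### 5.2 Existence of a Common Optimum

**Lemma 3.** *Let $W_1,\dots,W_J\subseteq\Delta_n$ be compact and convex, and suppose that any $k$ or fewer of them have a common point. Then there is $z\in P$ such that $K(z)$ meets every $W_j$.*

*Proof.* Assume first that all vectors in the sets $W_j$ are strictly positive. Put
$$W=\operatorname{conv}\bigcup_jW_j,\qquad E=\{z\in P:K(z)\cap W\ne\emptyset\}.$$
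The set $E$ is nonempty and compact. Suppose that the conclusion fails. Then each $z\in E$ has an index $j$ with $\max_{a\in W_j}\min_{y\in P}\langle a,y-z\rangle<0$. By the minimax theorem, the relatively open sets
$$U_{j,y}=\{z\in E:\langle a,y-z\rangle<0\text{ for all }a\in W_j\},\qquad 1\le j\le J,\ y\in P,$$
cover $E$.

By Lemma 2, this cover has a finite refinement $U_l\subseteq U_{j_l,y_l}$ in which each point lies in at most $k$ sets. Take a subordinate partition of unity $(\mu_l)$, and let $\varphi(z)=\sum_l\mu_l(z)y_l$. At each $z$, the sets $W_{j_l}$ with $\mu_l(z)>0$ have a common point. Therefore
$$\text{every }z\in E\text{ has some }a\in W\text{ with }\langle a,z-\varphi(z)\rangle>0.\tag{3}$$
Extend $\varphi$ to a continuous map $P\to P$, using Tietze's theorem followed by $\pi$.

For $y\in P$ define
$$R(y)=\operatorname*{argmin}_{z\in P}\ \max_{a\in W}\langle a,z-y\rangle .$$
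These sets are nonempty and convex, and $R$ has a closed graph. Kakutani's theorem gives a point $z\in R(\varphi(z))$.

By the minimax theorem, $z$ is part of a saddle point $(a^*,z)$ with $a^*\in W$. Hence $a^*\in K(z)$ and $z\in E$. Since $\varphi(z)$ is itself a candidate in the minimization, $\max_{a\in W}\langle a,z-\varphi(z)\rangle\le0$. This contradicts (3).

In general, apply the case just proved to the sets $(1-\epsilon)W_j+\epsilon(\frac1n,\dots,\frac1n)$. Then take a limit point of the resulting points $z$ as $\epsilon\to0$. ∎

For $F_1,\dots,F_k\in\mathcal A$, the uniform vector on $\mathcal V\setminus(F_1\cup\dots\cup F_k)$ lies in every $W_{F_l}$. Lemma 3 therefore gives $z\in P$ such that $K(z)$ meets every $W_F$. By (2), every point $x_l$ in a representation of $z$ belongs to $S$. So $S\ne\emptyset$. The broadcast ensures that all non-faulty agents compute the same set $S$, and that their true costs are used.

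### 5.3 The Weights

Let $x$ be the output, and put $z=h(x)$ and $\gamma=\gamma_{\mathcal F}$. Choose an extreme point $\alpha$ of the nonempty compact convex set $K(z)\cap W_{\mathcal F}$. Call an entry *fractional* if it lies strictly between $0$ and $1/\gamma$.

Suppose that $\alpha$ has $k+1$ fractional entries. Varying them with their sum fixed gives a $k$-dimensional simplex $T\subseteq W_{\mathcal F}$ with $\alpha$ in its relative interior. Then Lemma 1(ii) holds with $r=k$, a contradiction. So at most $k$ entries are fractional.

Suppose that exactly $\gamma-j$ entries equal $1/\gamma$. If $j=0$, we are done. Otherwise the fractional entries sum to $j/\gamma$, and the largest $j-1$ of them contribute at most $(j-1)/\gamma$. The rest number at most $k$ and sum to at least $1/\gamma$. Hence the $j$-th largest fractional entry is at least $1/(k\gamma)$. This proves Theorem 1. ∎

## 6. CORRECTNESS OF THEOREMS 2, 3 AND 4

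### 6.1 A Normal Form

Suppose that $k(\mathcal H)>r\ge1$. Take $z$ and $T$ from Lemma 1(iii), with $K(z)\cap T=\{a\}$. By convexity, $a$ is also the only point of $K(z)$ in the affine hull of $T$.

Parametrize this hull as $a(u)=a-\sum_{l=1}^ru_lb_l$ for $u\in\mathbb R^r$. The cost $g_u=h_{a(u)}$ belongs to $\mathcal H$ for all $u$ in a neighborhood $U$ of $0$. Let $Z\subseteq\mathbb R^r\times\mathbb R$ be the image of $P$ under the map
$$y\mapsto(p,\tau),\qquad p_l=\langle b_l,y-z\rangle,\quad\tau=\langle a,y-z\rangle .$$
The set $Z$ is compact and convex, contains the origin, and lies in $\{\tau\ge0\}$. Up to an additive constant, the cost $g_u$ corresponds to the function
$$\tau-\langle u,p\rangle\tag{4}$$
on $Z$. For every $u\ne0$, this function takes a negative value on $Z$. We say that $u$ *prefers* one point of $Z$ to another if (4) is strictly smaller at the first.

For $\lambda>0$ define the compact convex set
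$$C_\lambda=\{p/\lambda:\ (p,\tau)\in Z,\ \tau\le\lambda\}.$$

**Lemma 4.** *Each $C_\lambda$ contains $0$. If $\lambda<\lambda'$, then $(\lambda/\lambda')C_\lambda\subseteq C_{\lambda'}\subseteq C_\lambda$. Every ball lies in $C_\lambda$ for all sufficiently small $\lambda$.*

*Proof.* The first two claims follow from the definition and from $(\lambda/\lambda')Z\subseteq Z$.

The union of the nested sets $C_\lambda$ is convex. If it were not $\mathbb R^r$, it would lie in a half-space $\{c:\langle u,c\rangle\le1\}$ with $u\ne0$. Then (4) would be nonnegative on $Z$, which is false. So for small $\lambda$, the set $C_\lambda$ contains the vertices of any given cube. ∎

We also need the usual indistinguishability argument.

**Lemma 5.** *Fix the inputs and an algorithm that solves (1). There is a point $x$ with the following property for every $F\in\mathcal A$. If the algorithm achieves $(\beta,\gamma)$ whenever $\mathcal F=F$, then $x\in Y(\beta,\gamma)$ for $\mathcal N=\mathcal V\setminus F$.*

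*Proof.* Let all agents follow the algorithm. View this as an execution with $\mathcal F=\emptyset$. By the two limit requirements and compactness, all estimates converge to one point $x$ along a subsequence of rounds. The same run is also an execution with $\mathcal F=F$, and the corresponding set $Y(\beta,\gamma)$ is closed. ∎

**Corollary 1.** *Let $u_1,\dots,u_n\in U$. Suppose that every $\zeta\in Z$ has some $\zeta'\in Z$ and $F\in\mathcal A$ such that $u_i$ prefers $\zeta'$ to $\zeta$ for all $i\notin F$. Then (1) is unsolvable.*

*Proof.* Give agent $i$ the cost $g_{u_i}$, and let $\zeta\in Z$ be the image of the point $x$ from Lemma 5. For each $F\in\mathcal A$, the point $\zeta$ minimizes over $Z$ a convex combination of the functions (4) with $u=u_i$, $i\notin F$. This contradicts the hypothesis. ∎

### 6.2 One Fault: Proof of Theorem 2

We find a subspace of costs in which all the relevant sets $C_\lambda$ look like balls. We then place the agents at the vertices of a regular simplex in that subspace. Two facts from [12] are used.

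- *Dvoretzky's theorem.* For every $M$ there is $r$ such that every $r$-dimensional normed space has an $M$-dimensional subspace with a Euclidean norm satisfying $|u|\le\|u\|\le2|u|$.
- *Concentration on the sphere.* For all $m,J$ and $\delta>0$ there is $M$ with the following property. Any $J$ functions on $S^{M-1}$ that are 2-Lipschitz are all within $\delta$ of their means on the unit sphere of a common $m$-dimensional subspace.

Put $m=n-1$, $\epsilon=1/(13m^4)$, $J=\lceil2/\epsilon\rceil$ and $\delta=\epsilon/2$. The two facts give $M$ and then $r=r(n)$. Suppose that $k(\mathcal H)>r$, and take the normal form.

**Making the sets round.** Let $\sigma_\lambda(u)=\max_{c\in C_\lambda}\langle u,c\rangle\ge0$. By Lemma 4 we can choose $s>0$ such that $\|u\|=\sigma_s(u)+\sigma_s(-u)$ is a norm whose ball of radius $8m^2$ lies in $U$. Pass to the $M$-dimensional subspace given by Dvoretzky's theorem.

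For $\lambda\ge s$, the function $\sigma_\lambda$ is sublinear and at most $2|u|$ on this subspace, so it is 2-Lipschitz. Let $\rho(\lambda)$ be its mean on the unit sphere. Then $1/2\le\rho(s)\le1$. By Lemma 4 and the boundedness of $Z$, the function $\rho$ is continuous, is nonincreasing, and tends to $0$.

Choose $s=\lambda_0<\dots<\lambda_J=\infty$ so that consecutive values of $\rho$ differ by at most $\epsilon/2$, where $\sigma_\infty=0$. Apply concentration to $\sigma_{\lambda_0},\dots,\sigma_{\lambda_{J-1}}$, obtaining an $m$-dimensional subspace $L$. Since $\sigma_\lambda$ is monotone in $\lambda$,
$$|\sigma_\lambda(u)-\rho(\lambda)|\le\epsilon\qquad\text{for all }\lambda\ge s\text{ and all }u\in L\text{ with }|u|=1.\tag{5}$$
Regard the points of $C_\lambda$ as linear functionals on the Euclidean space $L$, and hence as vectors of $L$. By (5), they form a set within Hausdorff distance $\epsilon$ of the centered ball of radius $\rho(\lambda)$.

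**The agents.** Let $v_1,\dots,v_n\in L$ be unit vectors with $v_i\cdot v_j=-1/m$ for $i\ne j$. Put $u_i=4m^2v_i\in U$.

If $\xi\in L$ and $|\xi|\le\rho$, then $v_j\cdot\xi\ge|\xi|/m$ for some $j$. The point $\xi'=\xi-(\rho/m)v_j$ satisfies
$$|\xi'|^2\le|\xi|^2-2\rho|\xi|/m^2+\rho^2/m^2\le\rho^2,$$
and $v_i\cdot(\xi'-\xi)=\rho/m^2$ for every $i\ne j$.

Now take $\zeta=(p,\tau)\in Z$, and put $\lambda=\max\{\tau,s\}$. Apply the preceding step to a point of the ball within $\epsilon$ of $p/\lambda$. It gives an index $j$ and a point $\zeta'=(p',\tau')\in Z$ with $\tau'\le\lambda$ and
$$\langle u_i,p'-p\rangle\ge\lambda\big(4\rho(\lambda)-8m^2\epsilon\big)\qquad(i\ne j).$$
There are three cases.

- If $\tau<s$, then $\rho(\lambda)\ge1/2$. The right side exceeds $\lambda\ge\tau'-\tau$, so every $u_i$ with $i\ne j$ prefers $\zeta'$.
- If $\tau\ge s$ and $\rho(\lambda)>2m^2\epsilon$, then the right side is positive and $\tau'\le\tau$. The same conclusion follows.
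- If $\tau\ge s$ and $\rho(\lambda)\le2m^2\epsilon$, then (5) gives $\langle u_i,p\rangle\le4m^2(2m^2+1)\epsilon\tau<\tau$. Every agent prefers the origin to $\zeta$.

Corollary 1 now proves Theorem 2. ∎

### 6.3 General Adversaries: Proof of Theorem 3

Sufficiency is Theorem 1. For necessity, suppose that $k(\mathcal H)>q$, and take the normal form with $r=q$.

We cannot pass to a subspace here, since the exact bound uses all $r$ dimensions. Instead, we show that improving moves can be chosen from a countable compact set of directions, up to a small error. Countability then allows a general position argument.

**Lemma 6.** *Let $\mathcal G$ be a family of nonempty compact convex subsets of $\mathbb R^r$ that is compact in the Hausdorff metric. Suppose that members of equal dimension have the same affine hull. Then some countable compact set meets every member of $\mathcal G$.*

*Proof.* We construct countable compact sets $\Theta_j$ that meet all members of dimension at most $j$, starting with $\Theta_{-1}=\{0\}$.

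For $l\in\mathbb Z$, let $\mathcal G_l$ consist of the members of dimension at most $j$ whose minimum distance from $\Theta_{j-1}$ lies in $[2^{-l-1},2^{-l}]$. This family is compact, and it is empty when $l$ is sufficiently negative. Its members have dimension exactly $j$, so they share an affine hull.

Each member has a relative interior point within $2^{1-l}$ of $\Theta_{j-1}$. That point also belongs to all sufficiently close members of $\mathcal G_l$. Hence a finite set $\Gamma_l$ of such points meets every member of $\mathcal G_l$.

The set $\Theta_j=\Theta_{j-1}\cup\bigcup_l\Gamma_l$ is countable and meets the required members. It is compact because the added points accumulate only in $\Theta_{j-1}$. Take $\Theta_r$. ∎

**Improving moves.** Fix $s>0$. Let $\zeta=(p,\tau)\in Z$ and $\lambda=\max\{\tau,s\}$. Every
$$\vartheta\in2p/\lambda-C_\lambda\tag{6}$$
has the form $(2p-p')/\lambda$ with $(p',\tau')\in Z$ and $\tau'\le\lambda$. The point $\zeta'=\frac12\zeta+\frac14(p',\tau')$ lies in $Z$, because $Z$ contains the origin. Moving from $\zeta$ to $\zeta'$ changes (4) by at most
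$$\frac\lambda4\Big(1-\frac{2\tau}\lambda+\langle u,\vartheta\rangle\Big).$$
Thus $u$ prefers $\zeta'$ to $\zeta$ provided that
$$\langle u,\vartheta\rangle<1\ \text{ when }\tau\ge s,\qquad\langle u,\vartheta\rangle<-1\ \text{ when }\tau<s.\tag{7}$$

**Normalization.** For small $s$, John's theorem gives an invertible linear map $A_s$ such that $A_sC_s$ contains a unit ball and lies in the concentric ball of radius $r$. Since $0\in C_s$, we have $A_sC_s\subseteq B(0,2r)$. Lemma 4 then shows that $A_s\to0$ as $s\to0$.

Let $\mathcal C_s$ be the closure of $\{A_sC_\lambda:\lambda\ge s\}$ in the space of nonempty compact convex subsets of $B(0,2r)$. This space is compact, by Blaschke's theorem. So along a sequence $s\to0$, the families $\mathcal C_s$ converge in the Hausdorff sense to a compact family $\mathcal C$.

The members of $\mathcal C$ contain $0$ and are totally ordered by inclusion, since both properties pass to limits. Consider the compact family
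$$\mathcal G=\{2c-C:\ C\in\mathcal C,\ c\in C\}.$$
The affine hull of $2c-C$ is the linear span of $C$, and these spans are nested. Lemma 6 therefore gives a countable compact set $\Theta$ that meets every member of $\mathcal G$.

Next choose a finite set $\Theta'$, disjoint from $\Theta$, with two properties:

- It meets every unit ball contained in $B(0,6r)$.
- None of its points lies in the span of $r-1$ or fewer other points of $\Theta\cup\Theta'$.

Because $\Theta$ is countable, small independent random perturbations of the points of a fine net have these properties almost surely.

**The agents and the adversary.** Say that $w\in\mathbb R^r$ *accepts* $\theta\in\Theta$ if $\langle w,\theta\rangle<1/2$, and *accepts* $\theta\in\Theta'$ if $\langle w,\theta\rangle<-1$.

Any $r$ points of $\Theta\cup\Theta'$ are accepted by a common $w$. Indeed, the span condition lets us prescribe $\langle w,\theta\rangle=-2$ for those in $\Theta'$ and $\langle w,\theta\rangle=0$ for those in $\Theta$. Acceptance is an open condition, and $(\Theta\cup\Theta')^r$ is compact. So finitely many vectors $w_1,\dots,w_n$ suffice for all $r$-tuples.

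Let $F_\theta=\{i:w_i\text{ does not accept }\theta\}$, and let $\mathcal A$ consist of all subsets of the sets $F_\theta$. This structure satisfies $Q^r$.

Choose $\epsilon>0$ with $3\epsilon|w_i|\le1/2$ for all $i$. Take $s$ so far along the sequence that $\mathcal C_s$ is within $\epsilon$ of $\mathcal C$ and every $u_i=A_s^{\mathsf T}w_i$ lies in $U$.

Let $\zeta=(p,\tau)\in Z$, and let $G$ be the image under $A_s$ of the set in (6).

- If $\tau\ge s$, then $G$ is within Hausdorff distance $3\epsilon$ of a member of $\mathcal G$. So $G$ has a point $A_s\vartheta$ within $3\epsilon$ of some $\theta\in\Theta$. For $i\notin F_\theta$ we get $\langle u_i,\vartheta\rangle<1/2+3\epsilon|w_i|\le1$.
- If $\tau<s$, then $G\subseteq B(0,6r)$ contains a unit ball. So $G$ has a point $A_s\vartheta=\theta\in\Theta'$. For $i\notin F_\theta$ we get $\langle u_i,\vartheta\rangle<-1$.

In both cases (7) holds for all agents outside $F_\theta$. Corollary 1 proves Theorem 3. ∎

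### 6.4 Polyhedral Classes: Proof of Theorem 4

**Lemma 7.** *For every $r$-dimensional polytope $G$ there are linear functionals $c_0,\dots,c_r$ with the following property. Every $p\in G$ has some $p'\in G$ with $c_i(p')>c_i(p)$ for all but at most one $i$.*

*Proof.* It suffices to treat vertices, since one vertex in a convex representation of $p$ can be replaced by its improvement.

The case $r=0$ is vacuous. For $r\ge1$, let $G'$ be a facet, and let $\ell$ be a linear functional maximized over $G$ exactly on $G'$. Take $c_0,\dots,c_{r-1}$ for $G'$ by induction. For $G$, use
$$\ell+\epsilon c_0,\ \dots,\ \ell+\epsilon c_{r-1},\ -\ell$$
with $\epsilon>0$ small. From a vertex outside $G'$, moving to $G'$ increases the first $r$ functionals. From a vertex in $G'$, first move within $G'$ to increase all but one of them. Then move slightly into the relative interior of $G$, which also increases $-\ell$. ∎

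Suppose that $k>r\ge1$. For a polyhedral class, $P$ and $Z$ are polytopes. The face $G=Z\cap\{\tau=0\}$ has dimension $r$. Otherwise a small nonzero $u$ orthogonal to $G$ would make (4) nonnegative at every vertex of $Z$.

Apply Lemma 7 to $G$, and put $u_i=\epsilon c_i\in U$ with $\epsilon$ small. All the $u_i$ prefer the origin to any vertex outside $G$. As in the lemma, it suffices to treat vertices, so
$$\text{every }\zeta\in Z\text{ has some }\zeta'\in Z\text{ preferred by all but at most one of }u_0,\dots,u_r.\tag{8}$$

*Part 1.* Sufficiency is Theorem 1. If $n\le kf$, take $r=\lceil n/f\rceil-1$. Divide the agents into $r+1$ groups of size at most $f$, and assign $u_j$ to group $j$. By (8) and Corollary 1, problem (1) is unsolvable.

*Part 2.* The claim is trivial for $k=1$, so by Part 1 we may assume that $k\ge2$ and $n>kf$. Take $r=k-1$. For $j=1,\dots,r$, give the cost $g_{u_j}$ to a group of $f$ agents. Give $\eta g_{u_0}$ to all remaining agents, where $\eta>0$.

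Suppose that the stated algorithm exists, and let $x_\eta$ be the point from Lemma 5. Declaring group $j$ faulty shows that $x_\eta$ minimizes a mixture of $g_{u_0},\dots,g_{u_r}$ that omits $g_{u_j}$.

Now declare $\phi$ of the remaining agents faulty. Only $|\mathcal N|-(k-1)f$ non-faulty agents lie outside the $r$ groups, so some member of those groups has weight at least $\beta$. After normalization, $x_\eta$ minimizes a mixture in which $g_{u_0}$ has weight at most $\eta/\beta$.

Let $\eta\to0$, and pass to a subsequence along which the points and all these weights converge. For each $j=0,\dots,r$, the limit point minimizes a mixture that omits $g_{u_j}$. This contradicts (8). ∎

## 7. CORESET NUMBERS OF SOME CLASSES

The theorems reduce questions about fault tolerance to calculations that involve no faults.

**Convex costs.** Let $\mathcal X\subseteq\mathbb R^d$ be convex, and let the costs be restrictions of finite convex functions. Then $k\le d+1$, in agreement with Greenberg's bound.

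To see this, discard the terms of $h_a$ with zero weight, and take $x$ in the relative interior of $\mathrm{Opt}(h_a)$. Optimality of $x$ is certified by a vector $\sum_ia_is_i$ with $s_i\in\partial h_i(x)$. Carathéodory's theorem expresses the same vector with weights $a'$ having at most $d+1$ nonzero entries. So $x$ minimizes $h_{a'}$. Each $h_i$ is affine on $\mathrm{Opt}(h_a)$, because $h_a$ is constant there. Hence all of $\mathrm{Opt}(h_a)$ minimizes $h_{a'}$.

**Finite-dimensional classes.** If $\mathcal H$ spans a space of dimension $D$ modulo constants, Carathéodory's theorem gives $k\le D+1$. For example, least squares over any compact subset of $\mathbb R^d$ has $k\le\binom{d+2}2$.

Equality $k=D+1$ holds if $\mathcal H$ fills that space. Take $D+1$ costs that form, modulo constants, a simplex centered at zero. Their average is constant, so every point minimizes it. No mixture of fewer of them is constant.

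**Principal component analysis.** The costs are $-x^{\mathsf T}\Sigma x$ on the unit sphere of $\mathbb R^d$, with $\Sigma\succeq0$ and $d\ge2$. Adding a multiple of the identity to $\Sigma$ changes the cost by a constant. So the class fills a space with $D=\binom{d+1}2-1$, and $k=\binom{d+1}2$.

Thus $n>\binom{d+1}2f$ agents can agree on an exact top eigenvector of a mixture of the non-faulty covariance matrices. For $q\ge3$, the condition $Q^q$ guarantees solvability exactly when $q\ge\binom{d+1}2$, although the domain has dimension only $d-1$.

**One ReLU unit.** Let $\mathcal X=[0,1]$, and let $\mathcal H$ be generated by the squared losses
$$\ell_{a,b}(x)=\big(\max\{a-x,0\}-b\big)^2,\qquad a,b\in(0,1].$$
A mixture of $j$ such losses has at most $j$ minimizers. Indeed, it is strictly convex on each of at most $j$ intervals ending at a knot $a$. Beyond the last knot it is constant and not minimal, since its left derivative at that knot is positive.

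Given $M$, put $c_l=M-l+1$ for $1\le l\le M+1$. For a small $s>0$ and $1\le l\le M$, define
$$a_0=0,\qquad a_l=a_{l-1}+2s/\sqrt{c_l},\qquad b_l=s\big(\sqrt{c_l}+\sqrt{c_{l+1}}\big).$$
Consider the continuous function equal to $c_l\big(x-\frac{a_{l-1}+a_l}2\big)^2$ on $[a_{l-1},a_l]$, and to $s^2$ beyond $a_M$. Its second derivative is $2c_l$ on the $l$-th interval, and its derivative jumps by $-2b_l$ at $a_l$. The same is true of $\sum_{l=1}^M\ell_{a_l,b_l}$, and both functions are constant beyond $a_M$. So they differ by a constant, and the sum has $M$ minimizers. Hence $k=\infty$.

**Two means on a line.** Let $\mathcal X=[-1,1]^2$, and let $\mathcal H$ be generated by the losses $\min\{(a-x_1)^2,(a-x_2)^2\}$ for $a\in[-1,1]$. For a mixture on $j\ge2$ distinct data points, every optimal pair consists of the means of a nonempty left part and a nonempty right part. So there are at most $j-1$ optimal pairs with $x_1<x_2$.

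For $M\ge4$, put $\omega_l=\sqrt{l(M-l)}$ and $a_l=s(\omega_{l-1}-\omega_l)$ for $1\le l\le M$, with $s>0$ small. These points are strictly increasing and sum to zero. Splitting after the $l$-th point, for $1\le l<M$, has total cost
$$\sum_ia_i^2-s^2\omega_l^2\Big(\frac1l+\frac1{M-l}\Big)=\sum_ia_i^2-s^2M.$$
All $M-1$ splits are therefore optimal. Their left means are distinct, and so are their right means. A single data point thus makes at most two of these pairs optimal, and retaining them all requires all $M$ points. Hence $k=\infty$.

Theorem 2 gives the following consequence.

**Corollary 2.** *For the ReLU class and for the 2-means class above, no deterministic algorithm solves (1) in the presence of one Byzantine agent, for any $n\ge2$.*

## 8. DISCUSSION AND FUTURE WORK

The number of variables does not determine how many faults an optimization problem can tolerate. In one variable, convex costs tolerate any fraction of faults below one third, while the squared loss of a ReLU unit tolerates none. The deciding quantity is the number of costs needed to retain a set of tied optima.

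### Open Problems

**Threshold adversaries.** We have not proved that $n>kf$ is necessary for every class. Theorem 3 is exact, but the adversary structure it constructs need not be a threshold structure. For classes that are not polyhedral, Theorem 2 shows only that the required number of agents tends to infinity with $k$. In particular, we do not know the exact threshold for principal component analysis.

**Iterative algorithms.** The algorithm of [20] keeps one number per agent and needs no Byzantine broadcast. It would be useful to know which non-convex classes admit algorithms of that kind.

**Approximate optima.** Our impossibility results concern exact optimality in the limit, and the preference margins in the proofs may be very small. An approximate version of the coreset number might describe the best achievable error.

## APPENDIX

## A. PROOF OF LEMMA 1

### Proof that (i) implies (ii)

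There are costs $h_1,\dots,h_m$ and a mixture whose optimum set $O$ is not contained in the optimum set of any mixture of $r$ or fewer of them. Among the mixtures minimized by every point of $O$, choose one of smallest support. Discard the costs outside that support. Now $m\ge r+1$, and every mixture minimized by all of $O$ has strictly positive weights.

Take $z$ in the relative interior of $\operatorname{conv}h(O)$. A vector $a\in\Delta_m$ lies in $K(z)$ exactly when $O\subseteq\mathrm{Opt}(h_a)$. So $K(z)\cap\Delta_m$ is a nonempty compact convex subset of the relative interior of $\Delta_m$.

Choose an extreme point $a$ of this set. Then choose an $r$-dimensional simplex $T\subseteq\Delta_m$ with $a$ in its relative interior. These satisfy (ii).

### Proof that (ii) implies (iii)

Let $a$ be the given extreme point, and let $A$ be the affine hull of $T$. Define
$$\psi(b)=\min_{y\in P}\langle b,y\rangle,\qquad H=\{(b,v):b\in A,\ v\le\psi(b)\}.$$
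The set $H$ is closed and convex. Its face cut out by $v=\langle b,z\rangle$ projects affinely and bijectively onto $K(z)\cap A$. Since $a$ lies in the relative interior of $T$, it is also extreme in $K(z)\cap A$. Hence $(a,\psi(a))$ is an extreme point of $H$.

By Straszewicz's theorem [15, Theorem 18.6], every extreme point of a finite-dimensional closed convex set is a limit of exposed points. So $H$ has an exposed point $(a',\psi(a'))$ with $a'$ in the relative interior of $T$. The exposing hyperplane is not vertical, because $H$ projects onto $A$. It is therefore the graph of an affine function $\ell\ge\psi$ on $A$, with equality only at $a'$.

We have $\max_{b\in T}\min_{y\in P}\big(\langle b,y\rangle-\ell(b)\big)=0$. By the minimax theorem, some $z'\in P$ satisfies $\langle b,z'\rangle\le\ell(b)$ for all $b\in T$. Equality holds at the relative interior point $a'$, and hence on all of $T$. Consequently
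$$K(z')\cap T=\{b\in T:\ell(b)=\psi(b)\}=\{a'\}.$$

### Proof that (iii) implies (i)

Let $K(z)\cap T=\{a\}$. The $r+1$ vertices of $T$ define costs in $\mathcal H$, and $h_a$ is a mixture of them. If $k(\mathcal H)\le r$, some $a'$ on the relative boundary of $T$ satisfies $\mathrm{Opt}(h_a)\subseteq\mathrm{Opt}(h_{a'})$. By (2), $a'\in K(z)$, a contradiction. ∎
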